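# A Quasi-Newton EM Algorithm for Gaussian Mixtures Whose Local Rate Does Not Depend on the Overlap

Claude

*Autonomous unpublished manuscript*

**Key words:** convergence rate, EM algorithm, Fisher information, Gaussian mixture, Kronecker product, quasi-Newton method

**Abstract.** For a mixture of $K$ Gaussians in $n$ dimensions, the large-sample local rate of EM is $1-1/\kappa$, where $\kappa$ grows without bound as components overlap. Xu (1997) asked for a cheap matrix $Q$ that turns the EM increment into a quasi-Newton step. We construct one, with all weights, means and full covariances unknown. Let $\alpha$ be the smallest weight. We prove that every nonsingular mixture Fisher information agrees, within a factor $e^{\pm\varepsilon}$, with an explicit direct sum of Kronecker products on a subspace of small codimension. The codimension is polynomial in $K$, $1/\varepsilon$ and $\log(\kappa/\alpha)$, and independent of $n$. Suppose further that the data are $N\ge n^2\,\mathrm{poly}(K,\kappa,1/\alpha,1/\varepsilon,\log N)$ samples from the mixture, and that the start lies in an explicit neighbourhood of the true parameter. With high probability, the resulting algorithm then converges to the local maximum likelihood solution at any prescribed rate $\varepsilon$. Building $Q$ costs $\mathrm{poly}(K,\log N,1/\varepsilon)$ E-steps, and each iteration costs $O(1)$ E-steps.

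## 1. Introduction

The EM algorithm [1] fits a Gaussian mixture with $O(NKn^2)$ operations per iteration. We use this cost, one *E-step*, as our unit. Xu and Jordan [2] wrote the EM step as a gradient step multiplied by a matrix $P$. The local rate is then governed by $PH$, where $H$ is the Hessian of the log likelihood. If $\kappa$ is the ratio of the extreme eigenvalues of $-PH$, EM needs about $\kappa$ iterations to halve its error. For well separated components $\kappa$ is near one [3], but it is unbounded for overlapping ones.

Xu [4] studied how much a scalar momentum helps. He then proposed the problem of finding a fast way to approximate the inverse of $PH$, so as to obtain a quasi-Newton algorithm from the EM increment.

The known remedies pay either for the dimension or for the overlap.

- Newton and scoring methods [5, 6] remove $\kappa$, but they form and invert a matrix with about $K^2n^4$ entries.
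- Conjugate gradient, secant and extrapolation methods [7, 8, 9], and momentum tuned to the spectral gap [10], can keep iterations cheap. The best general iteration bounds for such methods are of order $\sqrt\kappa$, or of the order of the number of parameters.
- Incremental and variance-reduced methods [11] save passes over a large sample, at the price of a long chain of sequential updates.

This paper shows that both costs can be avoided in the local, large-sample setting. After a set-up whose cost in E-steps is polynomial in $K$ and $\log N$, each further E-step reduces the error by a fixed factor, whatever the overlap.

The reason is a structural property of the Fisher information. Kronecker approximations of Fisher matrices are a familiar heuristic for neural networks [12]. For generalized linear models with Gaussian design, the Hessian is a scaled covariance plus a term of rank one [13]. For mixtures we need an approximation with small *relative* error, since the eigenvalues that matter are as small as $1/\kappa$. We obtain it, for arbitrary covariances, from the argument behind the level-$k$ inequalities [14].

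## 2. Structure of the Information Matrix and the Rate of EM

Let $p=\sum_{j=1}^K\alpha_jg_j$, where $g_j$ is the $N(m_j,\Sigma_j)$ density on $\mathbb R^n$. Put $\alpha=\min_j\alpha_j$ and $h_j=\alpha_jg_j/p$. Write $E_j$ for expectation under $g_j$, and $\|f\|_j^2=E_jf^2$. Let $\mathcal P_b$ denote the polynomials of degree at most $b$.

We parametrize by $\varphi_j=\log(\alpha_jg_j)$. Parameters and tangent vectors then lie in $\mathcal P_2^K$, of dimension $D=K(n+1)(n+2)/2$. The constraint on the weights is removed by using

$$\ell(\varphi)=\frac1N\sum_{t=1}^N\log\sum_je^{\varphi_j(x_t)}-\sum_j\int e^{\varphi_j}.$$

For $r\in\mathcal P_2^K$ let $s_r=\sum_jh_jr_j$. Then

$$\nabla\ell(\varphi)[r]=\frac1N\sum_ts_r(x_t)-\sum_j\alpha_jE_jr_j. \tag{1}$$

Taking $r=(1,\dots,1)$ shows that $\sum_j\alpha_j=1$ at every stationary point. An EM step replaces the moments of $\alpha_jg_j$ of degree at most two by the $h_j$-weighted sample moments. Hence **(1) is exactly the EM increment of these moments**.

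The complete-data information and the Fisher information are the quadratic forms

$$J(r)=\sum_j\alpha_j\|r_j\|_j^2,\qquad F(r)=\int s_r^2\,p .$$

We identify forms with their matrices. Jensen's inequality gives $F\le J$. At a fixed point the Jacobian of EM is $I+J^{-1}\nabla^2\ell$, so $J^{-1}F$ is the large-sample form of $-PH$. Put

$$\kappa=\max_{r\ne0}J(r)/F(r),$$

and assume throughout that $\kappa<\infty$. We write $A\approx_\varepsilon A'$ for $e^{-\varepsilon}A'\le A\le e^\varepsilon A'$. The letters $c,C$ and the constants in $O(\cdot)$ are absolute.

Fix $0<\varepsilon\le1/2$ and put $\delta=c_0\varepsilon$, where $c_0$ is a small absolute constant. Choose

$$0<\tau\le\frac{\alpha\delta^2}{324K\kappa^2},\qquad L=\log(1/\tau). \tag{2}$$

From any form $\hat F\approx_\delta F$, for instance $F$ itself, we build a form $B$ in three steps.

**(a) Groups.** Join $i$ and $j$ if $\int\sqrt{g_ig_j}\ge\tau$. This integral has a closed form. Call the connected components *groups*. The form $B$ is a direct sum over groups, so consider one group with $k$ members. Let $\gamma$ be the Gaussian with the mean and covariance of the equally weighted mixture of these members. Give $\mathcal P_2$ the inner product of $L^2(\gamma)$.

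**(b) Special directions.** Let $\hat G_0$ and $\hat G_1$ be the restrictions of $\hat F$ to $\mathcal P_0^k=\mathbb R^k$ and to $\mathcal P_1^k=\mathbb R^k\otimes\mathcal P_1$. Take the eigenvectors of $\hat G_1$ relative to $\hat G_0\otimes I$ whose eigenvalues lie outside $[e^{-6\delta},e^{6\delta}]$. Each is a $k$-tuple of affine functions. Let $V\subset\mathcal P_1$ be spanned by all these functions and by $1$. Let $W$ be its orthogonal complement in $\mathcal P_1$, with orthonormal basis $y=(y_w)$.

**(c) The form.** Every $r\in\mathcal P_2^k$ has a unique orthogonal decomposition

$$r_j=r_j^0+\sum_w\sigma_j^wy_w+(y^TA_jy-\operatorname{tr}A_j),$$

where $r_j^0$ is a sum of products of two elements of $V$, $\sigma_j^w\in V$, and $A_j$ is symmetric. Set

$$B(r)=(\hat G_0\otimes I)(r^0)+\sum_w\hat G_1(\sigma^w)+2\sum_{i,j}(\hat G_0)_{ij}\operatorname{tr}(A_iA_j). \tag{3}$$

Inverting $B$ requires only two small inverses per group, of orders $k$ and $k\dim V$.

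**Theorem 1.** *For every Gaussian mixture with $\kappa<\infty$, every $\tau$ as in (2) and every $\hat F\approx_\delta F$, the following hold.*

*(1) In each group, $\dim V\le d:=CK^{11}(L/\delta)^2$.*

*(2) $B\approx_\varepsilon F$ on a subspace of codimension at most $R:=\lceil CK^{32}(L/\delta)^6\rceil$.*

*(3) List in increasing order the $D$ eigenvalues of $J^{-1}F$. List likewise the $K$ eigenvalues of the overlap matrix $(E_ih_j)_{i,j}$, each repeated $D/K$ times. The two lists agree within a factor $e^{\pm\varepsilon}$ in all but $CKRn$ positions.*

Neither $d$ nor $R$ depends on $n$, and the overlap enters only through $L$. Part (3) says that, in high dimension, one $K\times K$ matrix determines nearly all the roughly $Kn^2/2$ rates of EM.

## 3. The Quasi-Newton EM Algorithm (QEM) and Convergence Rate

Given a mixture $\varphi^{(0)}$ whose weights sum to one, QEM proceeds as follows.

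1. Simulate $N_0$ points from $\varphi^{(0)}$, and let $\hat F(r)$ be the average of $s_r^2$ over them. The matrix $\hat F$ is never formed. Multiplying a vector by it costs one E-step on these points.
2. Build $B$ as in Section 2, and put $Y=I-B^{-1}\hat F$.
3. Let $\Omega$ have $m=\min(D,2R)$ independent $N(0,B^{-1})$ columns. Apply $Y$ to it $T=\lceil C(K^3L+\log n)\rceil$ times. Let the columns of $Z$ be a basis of the range of the result.
4. Put $Q_0=Z(Z^T\hat FZ)^{-1}Z^T$, $\Pi=Q_0\hat F$, and
$$Q=Q_0+(I-\Pi)B^{-1}(I-\Pi)^T. \tag{4}$$
Store $Q$ through $Z$, $\hat FZ$ and the factors of $B$.
5. On the actual data, iterate with the EM increment (1):
$$\varphi^{(i+1)}=\varphi^{(i)}+Q\,\nabla\ell(\varphi^{(i)}). \tag{5}$$

Step 3 is randomized subspace iteration [15], and (4) is the balancing correction of [16]. We count exact arithmetic operations and charge cubic time for a symmetric eigendecomposition.

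**Theorem 2.** *Let $F,\kappa,\alpha$ refer to $\varphi^{(0)}$. Assume (2) and*

$$N_0\ge C\kappa\,(n+\log N_0)^2\log(2D)/(\alpha\delta^2).$$

*Then $Q^{-1}\approx_\varepsilon F$ with probability at least $0.99$. Building $Q$ costs $CK^{O(1)}(L/\delta)^6(L+\log n)$ E-steps on $N_0$ points, arranged in $O(T)$ passes. Storing or applying $Q$ costs $O((m+n)Kn^2)$.*

**Theorem 3.** *Let the data be $N\ge3$ independent samples from a mixture $\varphi^*$, to which $F,\kappa,\alpha$ now refer. Write $\|r\|_F=F(r)^{1/2}$. Suppose that*

$$N\ge\frac{CKn^2}{\varrho^2},\qquad\text{where}\quad\varrho=\frac{\delta\,\alpha^{3/2}}{K\kappa^{3/2}\log^3N}. \tag{6}$$

*With probability at least $0.99$ over the data, the following hold.*

*(1) The ball $\|\varphi-\varphi^*\|_F\le2\varrho$ contains exactly one stationary point $\hat\varphi$. It is a local maximum of the likelihood.*

*(2) Let $\varphi^{(0)}$ be any mixture with $\|\varphi^{(0)}-\varphi^*\|_F\le\varrho$. Run QEM with $N_0=N$ and $\tau=1/N$. With probability at least $0.99$ over its own randomness,*

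$$\|\varphi^{(i+1)}-\hat\varphi\|_F\le\varepsilon\,\|\varphi^{(i)}-\hat\varphi\|_F\qquad\text{for all }i\ge0.$$

*The set-up costs $(K\log N/\varepsilon)^{O(1)}$ E-steps. Each iteration costs $1+O((m+n)/N)=O(1)$ E-steps.*

*(3) There is $\hat\kappa$ within a factor $e^{\pm\varepsilon}$ of $\kappa$ such that EM has local rate $1-1/\hat\kappa$ at $\hat\varphi$. The momentum EM of [4], with any constant factor $\eta$, has local rate at least $(\hat\kappa-1)/(\hat\kappa+1)$.*

The algorithm does not need to know $\kappa$. Up to logarithms, the sample size in (6) grows with $n$ like the number of parameters, and the radius $\varrho$ does not shrink with $n$.

## 4. The Proof of Theorems

We prove each approximation with error $O(\delta)$. The choice of $c_0$ then makes the error at most $\varepsilon$.

We use Gaussian hypercontractivity [14]. Under any Gaussian measure,

$$\|f\|_{L^q}\le(q-1)^{b/2}\|f\|_{L^2}\qquad(f\in\mathcal P_b,\ q\ge2). \tag{7}$$

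In particular, $E_je^{c|f|}\le2$ for $f\in\mathcal P_2$ with $\|f\|_j\le1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

### 4.1. Three lemmas on groups

For a group $\mathsf g$, let $p_{\mathsf g}=\sum_{j\in\mathsf g}\alpha_jg_j$ and $h_{\mathsf g}=p_{\mathsf g}/p$. Put $s_{\mathsf g}=\sum_{j\in\mathsf g}h_jr_j/h_{\mathsf g}$ and $F_{\mathsf g}(r)=\int s_{\mathsf g}^2p_{\mathsf g}$.

**Lemma 1.** $F\le\bigoplus_{\mathsf g}F_{\mathsf g}\le(1+\delta)F$.

*Proof.* Pointwise, by Jensen's inequality,

$$0\le\sum_{\mathsf g}h_{\mathsf g}s_{\mathsf g}^2-s_r^2=\tfrac12\sum_{\mathsf g\ne\mathsf g'}h_{\mathsf g}h_{\mathsf g'}(s_{\mathsf g}-s_{\mathsf g'})^2\le2\sum_{\mathsf g}\sum_{j\in\mathsf g}(1-h_{\mathsf g})h_jr_j^2 .$$

If $i$ and $j$ are in different groups, $p\ge2\sqrt{\alpha_i\alpha_jg_ig_j}$ gives $E_jh_i\le\tau/\alpha$. By Cauchy–Schwarz and (7), the right side has integral at most $18\sqrt{K\tau/\alpha}\,J(r)$ against $p$. This is at most $\delta F(r)$ by (2). ∎

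Fix a group with $k$ members, and use coordinates in which $\gamma$ is standard. Let $M_j=E_j[\tilde x\tilde x^T]$, where $\tilde x=(1,x)$. The average of the $M_j$ is $I$, so $M_j\le kI$. Let $\omega(\theta)=\min(\theta^2,|\theta|)$.

**Lemma 2.** *Put $q=Ck^3L$. For each member $j$, the logarithms $\theta$ of the eigenvalues of $M_j$ satisfy $\sum\omega(\theta)\le q$. Moreover,*

$$\|f\|_{L^q(g_j)}\le e\,(3kq)^{b/2}\|f\|_{L^2(\gamma)}\qquad(f\in\mathcal P_b).$$

*Proof.* For an edge $ij$ put $S=(\Sigma_i+\Sigma_j)/2$ and $a=(m_i-m_j)^TS^{-1}(m_i-m_j)/4$. The logarithms $\theta'$ of the eigenvalues of $M_i^{-1}M_j$ satisfy

$$\sum\log\cosh\frac{\theta'}2=\log\frac{(1+a)\det S}{\sqrt{\det\Sigma_i\det\Sigma_j}}\le a+\log\frac{\det S}{\sqrt{\det\Sigma_i\det\Sigma_j}}=-2\log\int\sqrt{g_ig_j}\le2L.$$

Hence $\sum\omega(\theta')\le CL$.

Take a spanning tree of the group. Let $\nu(v)$ count the $\theta'$ with $|\theta'|>v$, over all its edges. On a subspace of codimension at most $\nu(v)$, adjacent forms $M_i$ agree within $e^{\pm v}$. On that subspace $M_j\approx_{kv}I$, because $I$ is their average. So at most $2\nu(v)$ of the $\theta$ have $|\theta|>kv$. Integrating against $\omega'(v)\,dv$ gives $\sum\omega(\theta/k)\le CkL$. Since $\omega(\theta)\le k^2\omega(\theta/k)$, the first claim follows.

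Next put $\zeta=1/(2k)$, and let $\sigma\le k$ run over the eigenvalues of $\Sigma_j$. Gaussian integration, with $1-\zeta(\sigma-1)\ge1/2$, gives

$$\log\int(g_j/\gamma)^{1+\zeta}d\gamma\le-\tfrac12\sum_\sigma\big[\zeta\log\sigma+\log(1-\zeta(\sigma-1))\big]+\zeta(1+\zeta)|m_j|^2.$$

Use $-\log(1-v)\le v+v^2$ for $v\le1/2$, and $\zeta(\sigma-1)^2\le\sigma-1-\log\sigma$. The right side is then at most

$$2\zeta\big(\operatorname{tr}M_j-n-1-\log\det M_j\big)=\frac1k\sum(e^\theta-1-\theta)\le\sum\omega(\theta)\le q,$$

where we used $\theta\le\log k$. Hölder's inequality now gives $\|f\|_{L^q(g_j)}\le e\|f\|_{L^{(2k+1)q}(\gamma)}$. Apply (7). ∎

Let $\mathrm{He}_b$ be the Hermite tensor of order $b$, so that $\mathrm{He}_1=x$ and $\mathrm{He}_2=xx^T-I$. For a signed density $\mu$ put $\Psi_b[\mu]=\int\mathrm{He}_b\,\mu$. Let $\Gamma=CK^4L$.

**Lemma 3.** *Let $u,u'$ be functions of the form $s_{\mathsf g}$, with unit norm in $L^2(p_{\mathsf g})$. For $1\le b\le4$ we have $|\Psi_b[uu'p_{\mathsf g}]|\le\Gamma^{b/2}$. Also $|\Psi_b[g_j]|\le\Gamma^{b/2}$ for each member $j$.*

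*Proof.* Let $u$ come from a tuple $r$ supported in the group. Lemma 1 gives $J(r)\le\kappa$. By Jensen's inequality and (7),

$$\int u^4p_{\mathsf g}\le\sum_j\alpha_jE_jr_j^4\le81\kappa^2/\alpha\le e^L.$$

Thus $uu'$ has norm at most $1$ in $L^1(p_{\mathsf g})$ and at most $e^{L/2}$ in $L^2(p_{\mathsf g})$. By interpolation its $L^{q/(q-1)}$ norm is at most $e^{L/q}\le e$. Hölder's inequality and Lemma 2 give

$$\Big|\int uu'f\,p_{\mathsf g}\Big|\le e^2(3kq)^{b/2}\|f\|_{L^2(\gamma)}\qquad(f\in\mathcal P_b).$$

Take $f=\langle\Psi_b,\mathrm{He}_b\rangle$, whose norm is $\sqrt{b!}\,|\Psi_b|$. For $g_j$, make the same choice in Lemma 2. ∎

### 4.2. Proof of Theorem 1

By Lemma 1 we may treat each group separately. In this subsection, $p,h_j,s_r,F$ denote the quantities of the group alone. Let $G_0,G_1$ be the restrictions of this $F$ to $\mathcal P_0^k$ and $\mathcal P_1^k$. Then $\hat G_b\approx_{2\delta}G_b$ for $b=0,1$. Let $u_1,\dots,u_k$ be an $L^2(p)$-orthonormal basis of the span of the $h_j$.

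**(1)** In this basis $G_0=I$, and the entries of $G_1-G_0\otimes I$ are those of $\Psi_1[u_iu_jp]$ and $\Psi_2[u_iu_jp]$. By Lemma 3, its squared Euclidean norm is at most $3k^2\Gamma^2$. So at most $3k^2\Gamma^2/\delta^2$ eigenvalues of $G_1$ relative to $G_0\otimes I$ lie outside $[1-\delta,1+\delta]$.

Passing to $\hat G_1,\hat G_0$ changes each eigenvalue by a factor within $e^{\pm4\delta}$. Step (b) therefore selects at most that many eigenvectors. Each contributes at most $k$ dimensions to $V$, which proves (1).

**(2)** We first show that for $\sigma\in V^k$ and $\chi\in W^k$,

$$G_1(\chi)=(1+O(\delta))(G_0\otimes I)(\chi),\qquad|G_1(\sigma,\chi)|\le C\delta\sqrt{G_1(\sigma)G_1(\chi)}. \tag{8}$$

Let $\mathcal E\subset V^k$ be the span of the selected eigenvectors, and $\mathcal E'$ the span of the others. The spaces $V^k$ and $W^k$ are orthogonal for $\hat G_0\otimes I$, so $W^k\subset\mathcal E'$. On $\mathcal E'$ we have $\hat G_1\approx_{6\delta}\hat G_0\otimes I$.

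Let $\sigma'$ be the $\mathcal E'$-component of $\sigma$. Then $\sigma'\in V^k$, so $(\hat G_0\otimes I)(\sigma',\chi)=0$. Also $\hat G_1(\sigma,\chi)=\hat G_1(\sigma',\chi)$ and $\hat G_1(\sigma')\le\hat G_1(\sigma)$. This proves (8) for the forms with hats. It follows for the others because $\hat G_b\approx_{2\delta}G_b$.

Now restrict to $r^0=0$, which costs at most $kd^2$ dimensions. Let $(v_a)$ be an $L^2(p)$-orthonormal basis of $\{s_\sigma:\sigma\in V^k\}$. It has at most $kd$ elements. After a linear change of coefficients,

$$s_r=\sum_av_a\,\beta_a^Ty+\sum_iu_i\,(y^TA_iy-\operatorname{tr}A_i),$$

and (3) becomes

$$B(r)\approx_{2\delta}B_0(r):=\sum_a|\beta_a|^2+2\sum_i|A_i|^2.$$

For $f_A=y^TAy-\operatorname{tr}A$, the Hermite product rules are

$$\begin{aligned}
(\beta^Ty)(\beta'^Ty)&=\langle\beta\otimes\beta',\mathrm{He}_2\rangle+\beta^T\beta',\\
(\beta^Ty)f_A&=\langle\beta\otimes A,\mathrm{He}_3\rangle+2\beta^TAy,\\
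f_Af_{A'}&=\langle A\otimes A',\mathrm{He}_4\rangle+4\langle AA',\mathrm{He}_2\rangle+2\operatorname{tr}AA'.
\end{aligned}\tag{9}$$

They give the exact identity $F=B_0+X_1+X_2$, where

$$\begin{aligned}
X_1={}&\sum_{a,a'}\langle\Psi_2[v_av_{a'}p],\beta_a\otimes\beta_{a'}\rangle+2\sum_{a,i}\langle\Psi_3[v_au_ip],\beta_a\otimes A_i\rangle+\sum_{i,j}\langle\Psi_4[u_iu_jp],A_i\otimes A_j\rangle,\\
X_2={}&4\sum_wG_1(\sigma^w,\chi^w)+4\sum_w\big[G_1(\chi^w)-(G_0\otimes I)(\chi^w)\big].
\end{aligned}$$

Here $\chi^w\in W^k$ is defined by $s_{\chi^w}=\sum_iu_i(A_iy)_w$, and $s_{\sigma^w}=\sum_a\beta_{aw}v_a$.

We have $\sum_wG_1(\sigma^w)=\sum_a|\beta_a|^2$ and $\sum_w(G_0\otimes I)(\chi^w)=\sum_i|A_i|^2$. So (8) and Cauchy–Schwarz give $|X_2(r)|\le C\delta B_0(r)$.

By Lemma 3, the squared eigenvalues of $X_1$ relative to $B_0$ sum to at most

$$C(k^2d^2\Gamma^2+k^2d\,\Gamma^3+k^2\Gamma^4)\le Ck^2d^2\Gamma^2.$$

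At most $Ck^2d^2\Gamma^2/\delta^2$ of them exceed $\delta$ in modulus. On the span of the remaining eigenvectors, $F\approx_{O(\delta)}B$. Summing the codimensions over groups proves (2).

**(3)** Impose in addition $\sigma^w=0$ for all $w$, and return to the original coefficients $A_j$. By (9),

$$E_jf_{A_j}^2=2|A_j|^2+4\langle\Psi_2[g_j],A_j^2\rangle+\langle\Psi_4[g_j],A_j\otimes A_j\rangle,$$

with the tensors restricted to $W$. Require $A_j$ to annihilate the eigenvectors of $\Psi_2[g_j]$ with eigenvalues of modulus above $\delta$. Require it also to be orthogonal to the corresponding eigenvectors of $\Psi_4[g_j]$, viewed as a form on symmetric matrices. By Lemma 3 these are at most $(n\Gamma^2+\Gamma^4)/\delta^2$ conditions for each $j$.

Over all groups we obtain a subspace of codimension $R'\le CRn$ on which

$$F\approx_{O(\delta)}\bigoplus G_0\otimes I,\qquad J\approx_{O(\delta)}\operatorname{diag}(\alpha_j)\otimes I.$$

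By Lemma 1, the eigenvalues of $\operatorname{diag}(\alpha_j)^{-1}\bigoplus G_0$ are within $e^{\pm\delta}$ of those of the overlap matrix. By the min–max principle, entry $i$ of the first list lies between entries $i-R'$ and $i+R'$ of the second, up to $e^{\pm O(\delta)}$. The second list takes at most $K$ values. Hence these two entries exist and coincide for all but $2KR'$ indices. ∎

### 4.3. Proof of Theorem 2

We return to the whole mixture. Let $\psi_j(x)\in\mathcal P_2$ represent evaluation at $x$ in the inner product of $L^2(g_j)$. With $z=\Sigma_j^{-1/2}(x-m_j)$, the Hermite basis gives

$$\|\psi_j(x)\|_j^2=1+n/2+|z|^4/2. \tag{10}$$

**Lemma 4.** *Let $\hat E$ average over $N\ge3$ independent points from $p$. Put $\vartheta=(n+\log N)^2\log(2D)/(\alpha N)$, and assume $\kappa\vartheta\le1$. With probability at least $0.998$, for all $r$,*

$$|\hat Es_r^2-F(r)|\le C\sqrt{\kappa\vartheta}\,F(r),\qquad\Big|\hat E\sum_jh_jr_j^2-J(r)\Big|\le C\sqrt\vartheta\,J(r).$$

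*Proof.* We use Rudelson's argument [17]. Let $X_t$ be independent positive semidefinite matrices of order $D$ and mean $I$, and put $a=E\|N^{-1}\sum X_t-I\|$. The matrix Khintchine inequality [18] bounds the mean norm of $\sum\pm X_t$, over random signs, by $C\sqrt{\log 2D}\,\|\sum X_t^2\|^{1/2}$. After symmetrization this gives

$$a\le C\big(N^{-1}\log(2D)\,E\max_t\|X_t\|\big)^{1/2}(1+a)^{1/2}.$$

The form $\sum_jh_j(x)r_j(x)^2$ has mean $J$. Its norm relative to $J$ is at most $\max_jh_j\|\psi_j\|_j^2/\alpha$. The form $s_r(x)^2$ has mean $F$, and its norm relative to $F$ is at most $\kappa$ times that bound. For $q=\log N$, (10) gives

$$\sum_j\int(h_j\|\psi_j\|_j^2)^q\,p\le\sum_j\alpha_jE_j\|\psi_j\|_j^{2q}\le\big(C(n+q)^2\big)^q.$$

So the expected maximum of $h_j\|\psi_j\|_j^2$, over $j$ and the sample, is at most $C(n+\log N)^2$. Markov's inequality finishes the proof. ∎

Thus $\hat F\approx_\delta F$ with probability at least $0.998$. On this event we need the crude bound

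$$B\approx_\Lambda\hat F\quad\text{on the whole space},\qquad\Lambda=C(K^3L+\log n). \tag{11}$$

To prove it, write $f=\tilde x^TA\tilde x$ with $A$ symmetric. Under a Gaussian with moment matrix $M$, the quantities $Ef^2$ and $|M^{1/2}AM^{1/2}|^2$ agree within a factor $Cn$, as one checks in standard coordinates. Lemma 2 gives $M_j\approx_{CK^3L}I$. Also $J/\kappa\le F\le J$ and $\kappa/\alpha\le e^L$.

Hence $\hat F$ is within a factor $e^{\pm\Lambda/2}$ of $\sum_j\|r_j\|^2_{L^2(\gamma)}$, where each $j$ uses the $\gamma$ of its group. The same holds for its restrictions $\hat G_0,\hat G_1$, and therefore for $B$. This proves (11).

The operator $Y$ is self-adjoint for both $B$ and $\hat F$. Order a $B$-orthonormal eigenbasis $e_1,\dots,e_D$ by decreasing modulus of the eigenvalues $\mu_a$. By Section 4.2 and the min–max principle, $|\mu_a|\le\delta':=C\delta$ for $a>m$.

In this basis $\Omega$ has independent standard normal entries. Let $\Omega_1$ consist of its first $m$ rows, and $\Omega_2$ of the rest. The distance of a row of $\Omega_1$ from the span of the others is distributed as $|N(0,1)|$. A union bound and Markov's inequality give $\|\Omega_2\Omega_1^{-1}\|\le CD^3$ with probability at least $0.999$.

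Suppose $|\mu_a|>2\delta'$. The range of $\Omega$ contains a vector $e_a+e'$, where $e'$ is in the span of $e_{m+1},\dots,e_D$ and has $B$-norm at most $CD^3$. Apply $Y/\mu_a$ to it $T$ times. This shows that $e_a$ is within $B$-distance $2^{-T}CD^3$ of the range of $Z$.

Now $\Pi$ is the $\hat F$-orthogonal projection onto that range. By (11), in the operator norm of $\hat F$,

$$\|(I-\Pi)Y\|\le2\delta'+2^{-T}CD^4e^{2\Lambda}\le3\delta'.$$

From (4) we have $I-Q\hat F=(I-\Pi)Y(I-\Pi)$. Since $Q$ is symmetric, $Q^{-1}\approx_{O(\delta)}\hat F\approx_\delta F$.

It remains to count operations. Forming $\hat G_1$ costs $O(N_0K^2n^2)$, and the rest of $B$ costs $O(K^{O(1)}n^3)$. Steps 3 and 4 use $m(T+1)$ products with $\hat F$, in $T+1$ passes. Their remaining linear algebra costs $O(m^2D)$. Applying $B^{-1}$ costs $O(Kn^3+mKn^2)$, and the low-rank factors in (4) cost $O(mD)$. Since $m\le D$ and $N_0\ge n^2$, the stated bounds follow. ∎

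### 4.4. Proof of Theorem 3

Quantities without a prime refer to $\varphi^*$. Put $\lambda=\log N$ and $u_{jt}=-\log h_j(x_t)$. By (6), $N$ exceeds $D$ and any required absolute constant.

The next lemma controls the Hessian on a neighbourhood whose size does not depend on $n$. Its proof adapts the decoupling argument of [19].

**Lemma 5.** *With probability at least $1-2/N$, for every $j$ and every $f\in\mathcal P_2$ with $\|f\|_j\le1$, there are numbers $e_t\ge0$ such that*

$$|f(x_t)|\le C(u_{jt}+\lambda)+e_t,\qquad\sum_te_t^2\le Cn^2\lambda^3.$$

*Proof.* Fix $j$ and drop it from the notation. Write $\psi_t=\psi_j(x_t)$. For any function $\Phi\ge0$,

$$E[e^{-u_t}\Phi(x_t)]=\alpha_jE_j\Phi. \tag{12}$$

Take $\Phi=e^{|z|^2/4}$ and use (10). With probability at least $1-N^{-2}$, all $t$ satisfy $\|\psi_t\|\le b+4u_t$, where $b=C(n+\lambda)$.

For a set $S$ of indices put $U(S)=\sum_{t\in S}(u_t+\lambda)$. Let $S',S''$ be disjoint, and let $v=\sum_{t\in S''}\pm\psi_t$ with fixed signs. Conditionally on $v\ne0$, (12) and (7) give

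$$E\exp\sum_{t\in S'}\big(c|\langle\psi_t,v\rangle|/\|v\|-u_t\big)\le2^{|S'|}.$$

There are at most $(3N)^a$ such configurations with $|S'|+|S''|=a$. Apply Markov's inequality at level $N^{5a}$ and sum over $a$. With probability at least $1-N^{-2}$, every configuration satisfies

$$\sum_{t\in S'}|\langle\psi_t,v\rangle|\le C\,U(S'\cup S'')\,\|v\|.$$

Let $A(S)$ be the largest norm of a signed sum of the $\psi_t$ over a subset of $S$. Expand the square of this norm. Its off-diagonal part is four times the average of the cross term over a uniformly random split into $S',S''$. Therefore

$$A(S)^2\le\big(b\sqrt{|S|}+4U(S)\big)^2+C\,U(S)A(S),$$

which gives $A(S)\le b\sqrt{|S|}+C'U(S)$.

Put $e_t=(|f(x_t)|-C'(u_t+\lambda))_+$. Since $\sum_{t\in S}|f(x_t)|\le A(S)$ for every $S$, the $a$-th largest $e_t$ is at most $b/\sqrt a$. Hence $\sum e_t^2\le b^2(1+\lambda)$. Finally take a union bound over $j$. ∎

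**The Hessian near $\varphi^*$.** Let $\varphi'=\varphi^*+\xi$ with $\|\xi\|_F\le2\varrho$. Then

$$\|\xi_j\|_j\le\rho:=2\delta\alpha/(K\kappa\lambda^3).$$

By (7) each $e^{\varphi_j'}$ is integrable, so $\varphi'$ is a valid parameter. With $h'$ its posterior,

$$-\nabla^2\ell(\varphi')[r]=J'(r)-\hat E\operatorname{Var}_{h'}(r), \tag{13}$$

where the variance is that of $r_j(x)$ for $j$ drawn from $h'(x)$. At $\xi=0$, Lemma 4 and (6) show that (13) equals $(1+O(\delta))F(r)$. Cauchy–Schwarz and (7) give $|J'(r)-J(r)|\le C\rho J(r)$. It remains to bound the change in the variance term.

Apply Lemma 5 to each $\xi_j/\rho$, and let $\bar e_t$ be the largest of the $K$ resulting $e_t$. Then $\sum_t\bar e_t^2\le CKn^2\lambda^3$. Fix $t$ and drop it from the notation. We have $h_j'=h_je^{\xi_j}/\sum_ih_ie^{\xi_i}$. Bound the denominator below by Jensen's inequality and $\sum h_iu_i\le\log K$. Bound it above using $\sum h_i^{1-C\rho}\le K^{C\rho}$. This gives

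$$|\log(h_j'/h_j)|\le C\rho(u_j+\lambda+\bar e).$$

Put $\Delta_j=|h_j'-h_j|$. If $\bar e\le\lambda$, then $\Delta_j\le C\rho(u_j+\lambda)e^{-u_j/2}$. If $\bar e>\lambda$, then $h_j'\le\min(1,e^{\bar e-u_j/2})$. In both cases

$$\Delta_j(u_j+\lambda)^2\le C(\rho\lambda^3+\bar e^2). \tag{14}$$

Let $w_j=\Delta_j+h_j\sum_i\Delta_i$, so that $w_j\le3$. The formula $\operatorname{Var}_h(r)=\frac12\sum h_ih_j(r_i-r_j)^2$ gives

$$|\operatorname{Var}_{h'}(r)-\operatorname{Var}_h(r)|\le4\sum_jw_jr_j^2.$$

Since $h_j(u_j+\lambda)^2\le C\lambda^2$, (14) gives $w_j(u_j+\lambda)^2\le CK(\rho\lambda^3+\bar e^2)$. Now apply Lemma 5 to each nonzero $r_j/\|r_j\|_j$ and average over $t$:

$$\hat E\,|\operatorname{Var}_{h'}(r)-\operatorname{Var}_h(r)|\le\frac{CK\lambda^3}{\alpha}\Big(\rho+\frac{Kn^2}N\Big)J(r)\le C\delta F(r).$$

We have proved that

$$-\nabla^2\ell(\varphi')\approx_{O(\delta)}F\qquad\text{whenever }\|\varphi'-\varphi^*\|_F\le2\varrho. \tag{15}$$

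**(1)** The gradient $\nabla\ell(\varphi^*)$ has mean zero and covariance at most $F/N$. Its squared dual norm therefore has mean at most $D/N$. By (6), this norm is at most $\varrho/8$ with probability at least $0.999$. Then (15) gives, on the ball,

$$\ell(\varphi^*+\xi)-\ell(\varphi^*)\le\varrho\|\xi\|_F/8-\|\xi\|_F^2/4.$$

So the maximizer $\hat\varphi$ over the ball lies within $\varrho/2$ of $\varphi^*$. By strict concavity it is the only stationary point in the ball. The events used so far have joint probability at least $0.99$.

**(2)** We compare the Fisher forms at $\varphi^{(0)}$ and $\varphi^*$. Along the segment $\varphi^*+v\xi$ between them, the derivative of the Fisher form is

$$\int\Big(2s_r\sum_jh_jr_j\xi_j-s_r^2s_\xi\Big)p,$$

with $s,h,p$ evaluated on the segment. By Jensen's and Hölder's inequalities and (7), its modulus is at most

$$3\Big(\sum_j\int|r_j|^3e^{\varphi_j}\Big)^{2/3}\Big(\sum_j\int|\xi_j|^3e^{\varphi_j}\Big)^{1/3}\le\frac{C\rho}{\alpha}J(r)\le C\delta F(r).$$

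Hence the Fisher form at $\varphi^{(0)}$ is $\approx_{O(\delta)}F$. Its value of $\kappa$ is at most $2\kappa$, and its smallest weight is at least $\alpha/2$. By (6), the choices $N_0=N$ and $\tau=1/N$ satisfy the hypotheses of Theorem 2. Section 4.3 then gives $Q^{-1}\approx_{O(\delta)}F$ and the stated costs.

As long as $\varphi^{(i)}$ lies in the ball, (5) gives

$$\varphi^{(i+1)}-\hat\varphi=(I-Q\bar F)(\varphi^{(i)}-\hat\varphi),$$

where $\bar F$ is the average of $-\nabla^2\ell$ on the segment from $\hat\varphi$ to $\varphi^{(i)}$. In $F$-orthonormal coordinates, both $Q$ and $\bar F$ are $I+O(\delta)$. So the error contracts by a factor $O(\delta)\le\varepsilon$. By induction all iterates stay within $3\varrho/2$ of $\hat\varphi$, and hence inside the ball.

**(3)** Let $\hat J$ be the complete-data information at $\hat\varphi$. By (13), the eigenvalues of $-\hat J^{-1}\nabla^2\ell(\hat\varphi)$ are at most $1$. The value $1$ is attained when all the $r_j$ equal one polynomial of mean zero. By (15) and $\hat J\approx_{O(\delta)}J$, the smallest eigenvalue is $1/\hat\kappa$ with $\hat\kappa=e^{O(\delta)}\kappa$. This gives the rate of EM. With the factor $\eta$ the rate is $\max(|1-\eta|,|1-\eta/\hat\kappa|)$, whose minimum over $\eta$ is $(\hat\kappa-1)/(\hat\kappa+1)$. ∎

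## 5. Conclusion

The ill-conditioning that overlap causes in EM is carried by two small matrices per group of components and by a set of exceptional directions whose number is bounded independently of the dimension. This yields the matrix $Q$ sought in [4], and a local rate that does not depend on the overlap. The convergence result is local and assumes that the data come from the fitted model. The exponents in $d$ and $R$ have not been optimized, so the proved saving over a dense Newton step is an asymptotic one for large $n$.
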